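\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\allowdisplaybreaks

\begin{document}

\title{\bf Pointwise controllability of a free-boundary problem for
one-dimensional degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stefan problem for the operator $\partial_t-\partial_x(x^\alpha\partial_x)$,
$0\le\alpha<2$, with a scalar control acting at one point $x_0$. The free boundary
must stay to the right of $x_0$; no other constraint is put on the state or the
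control. For $0<\alpha<2$ we prove that every initial state of finite energy can be
brought to rest in any time, wherever $x_0$ lies. This fails for the classical problem
$\alpha=0$. In that case, small data can be brought to rest in every time if and only if
the initial length divided by $x_0$ is irrational or an integer. For all
$\alpha\in[0,2)$, a condition of Brjuno type characterizes the positions at which a
moving free boundary can be stopped with zero temperature. The proofs use the free
boundary as the unknown of a nonlinear moment problem.
\end{abstract}

\noindent{\bf Key Words.} Pointwise control, free-boundary problem, 1D degenerate
parabolic equation, small divisors

\section{Introduction and main results}

The Stefan problem describes the temperature of a liquid together with the interface
that separates it from its solid phase. Its controllability by a source distributed on
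an interval has been studied by several authors. Fern\'andez-Cara et al.\ \cite{FLM}
proved local null controllability, and B\'arcena-Petisco et al.\ \cite{BFS} obtained
local controllability to trajectories. Liu \cite{Liu} extended the first of these results to the
degenerate conductivity $x^\alpha$, $0\le\alpha<2$. More recently, L\'imaco and Yapu
\cite{LY} treated a radial semilinear problem, and Gamboa et al.\ \cite{GRY} considered
degenerate equations in prescribed moving domains. For boundary controls, Dunbar et
al.\ \cite{DPRM} and Colle et al.\ \cite{CLT} constructed trajectories by the flatness
method.

In \cite{Liu} the statement is the same for all $\alpha\in[0,2)$. The control interval
lies between the degenerate end and the free end, and solutions on its two sides can be
chosen independently and joined by a cut-off. We ask what happens when this interval is
reduced to a point. The two sides must then share one temperature, so that the
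degeneracy and the free boundary can no longer be treated separately.

On a fixed interval, pointwise control is delicate. Null controllability fails at every time
if the control point is a zero of an eigenfunction. Dolecki \cite{Dol} showed that the
heat equation has a minimal control time, which depends on the arithmetic of the point
and can take any value in $[0,\infty]$. Allal and Salhi \cite{AS} obtained results of the
same kind for degenerate equations. For free boundaries, the closest work we know is
that of C\^indea et al.\ \cite{CMRT}, who control a Burgers fluid by a force on an
immersed particle. They bring the fluid to rest in a sufficiently large time, with the
particle arbitrarily close to a given target; see also \cite{RRT}. We know of no earlier
result on the Stefan problem controlled at an interior point.

Let $0\le\alpha<2$, $0<x_0<L_0$ and $T>0$. Write $Ay=(x^\alpha y_x)_x$ and
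$Q_L=\{(x,t):0<x<L(t),\ 0<t<T\}$. We consider
\begin{equation}\label{P}
\left\{\begin{array}{ll}
y_t-Ay=v(t)\,\delta_{x_0}, & (x,t)\in Q_L,\\[1mm]
y(0,t)=0\ \text{ if }\alpha<1,\qquad (x^\alpha y_x)(0,t)=0\ \text{ if }\alpha\ge1,
& t\in(0,T),\\[1mm]
y(L(t),t)=0, & t\in(0,T),\\[1mm]
L(0)=L_0,\qquad y(\cdot,0)=y_0,
\end{array}\right.
\end{equation}
with the Stefan condition
\begin{equation}\label{S}
L'(t)=-L^\alpha(t)\,y_x(L(t),t),\qquad t\in(0,T).
\end{equation}
We call $L$ the \emph{front}. As in \cite{Liu}, $H^1_\alpha(0,B)$ consists of the
$y\in L^2(0,B)$ that are locally absolutely continuous in $(0,B]$ and satisfy
$x^{\alpha/2}y_x\in L^2(0,B)$, $y(B)=0$ and, when $\alpha<1$, $y(0)=0$.

Given $y_0\in H^1_\alpha(0,L_0)$ and $v\in L^2(0,T)$, a \emph{solution} is a pair $(L,y)$
with the following properties.
\begin{itemize}
\item $L\in W^{1,4}(0,T)$ and $L>x_0$ on $[0,T]$.
\item The extension of $y$ by zero lies in
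$L^\infty(0,T;H^1_\alpha(0,B))\cap H^1(0,T;L^2(0,B))$ for $B>\max L$.
\item $y_t=Ay$ in $Q_L\setminus\{x=x_0\}$, and
$x_0^\alpha\big(y_x(x_0^-,t)-y_x(x_0^+,t)\big)=v(t)$.
\item The initial and boundary conditions hold, and \eqref{S} holds almost everywhere.
\end{itemize}
The exponent $4$ is the one that the trace inequality gives in \eqref{S} for data of
this regularity. The fronts that we construct are $C^\infty$ on $(0,T]$.

\begin{definition}
Problem \eqref{P}--\eqref{S} is \emph{null-controllable} at time $T$ if every
$y_0\in H^1_\alpha(0,L_0)$ admits a control $v\in L^2(0,T)$ and a solution with
$y(\cdot,T)=0$. It is \emph{locally null-controllable} at time $T$ if this holds for all
$y_0$ in some neighbourhood of $0$.
\end{definition}

Our first two results show that the degeneracy improves controllability.

\begin{theorem}\label{T1}
Let $0<\alpha<2$. For all $0<x_0<L_0$ and all $T>0$, problem \eqref{P}--\eqref{S} is
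null-controllable at time $T$.
\end{theorem}

\begin{theorem}\label{T2}
Let $\alpha=0$ and $0<x_0<L_0$.

$(i)$ Problem \eqref{P}--\eqref{S} is not null-controllable at any time.

$(ii)$ It is locally null-controllable at every time $T>0$ if and only if $L_0/x_0$ is
irrational or an integer.
\end{theorem}

In these theorems the final position of the front is free. To describe its possible
values, put $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$. Let $j_1<j_2<\cdots$ be
the positive zeros of the Bessel function $J_\nu$, and set
\begin{equation}\label{phi}
\phi_k(x)=\sqrt{\frac{\pi j_k}{2}}\Big(\frac{x}{x_0}\Big)^{\frac{1-\alpha}2}
J_\nu\big(j_k\,r(x)\big),\qquad r(x)=\Big(\frac{x}{x_0}\Big)^{\kappa},\qquad x>0.
\end{equation}
Let $\B$ be the set of $z>x_0$ such that
\begin{equation}\label{Br}
\sum_{n\ge m}\frac1{n^3}\,\max_{m\le k\le n}\log^+\frac1{|\phi_k(z)|}<\infty
\qquad\text{for some } m\ge1 .
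\end{equation}

\begin{theorem}\label{T3}
Let $0\le\alpha<2$ and $L_T>x_0$, and consider the final conditions
\begin{equation}\label{rest}
y(\cdot,T)=0,\qquad L(T)=L_T .
\end{equation}

$(i)$ If $L_T\notin\B$, then for every $T>0$ the only solution satisfying \eqref{rest} is
$L\equiv L_T$, $y\equiv0$.

$(ii)$ If $L_T\in\B$ and $\alpha>0$, then for all $L_0>x_0$, $y_0\in H^1_\alpha(0,L_0)$
and $T>0$ there are a control and a solution satisfying \eqref{rest}.

$(iii)$ If $L_T\in\B$ and $\alpha=0$, the conclusion of $(ii)$ holds provided that
$T\ge (x_0/\pi)^2\log(1+\|y_0\|_{L^1})+C$, where $C$ depends only on $x_0$ and $L_T$.
\end{theorem}

\begin{remark}
The set $\B$ has full measure but is meagre. For $\alpha=0$ it consists of the $z$ for
which $z/x_0$ is irrational and the denominators $q_i$ of its continued fraction satisfy
\begin{equation}\label{cf}
\sum_i\frac{\log q_{i+1}}{q_i^2}<\infty
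\end{equation}
(Lemma \ref{Lsize}). Dolecki's minimal time on $(0,z)$ vanishes as soon as the terms of
this series tend to zero. The same passage from a limit to a series separates the linear
and the nonlinear problem in the theory of Brjuno and Yoccoz \cite{Yoc}.
\end{remark}

\begin{remark}
We do not claim that the controls are small, that the temperature keeps a sign, or that the
front stays near $L_0$. For large data the front has to travel far: by \eqref{far} below,
$y(\cdot,T)=0$ implies $\big|\int_0^{L_0}y_0\phi_1\,dx\big|\le C(\alpha,x_0,T)(\max L)^{\alpha/4}$.
This inequality is the reason why $\alpha=0$ is exceptional.
\end{remark}

The proofs proceed as follows.

1. To the right of $x_0$, a Gevrey front determines the temperature, as in
\cite{DPRM,CLT}. The temperature to the left of $x_0$ then vanishes at time $T$ exactly
when $L$ solves a nonlinear moment problem, in which $v$ does not appear.

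2. The fluxes $x^\alpha\phi_k'$ oscillate with an amplitude that grows like
$x^{\alpha/4}$. When $\alpha>0$, fast and wide oscillations of the front therefore solve
the moment problem to any accuracy.

3. The remaining error is removed by small motions of the front. We alternate control of
low modes with dissipation, following Lebeau and Robbiano \cite{LR}, within a quadratic
iteration; see \cite{Mar} for an account of such iterations. Condition \eqref{Br} makes
the total duration finite.

4. Conversely, a mode for which $\phi_k(L_T)$ is small receives a quadratic term of fixed
sign, a type of obstruction studied in \cite{BM}. Each such mode delays the arrival of
the front, and we prove that these delays add up.

Section 2 sets up the moment problem and the tools for solving it. Section 3 contains
the proofs of Theorems \ref{T1}--\ref{T3}. The iteration is carried out in Section 4,
and three auxiliary lemmas are proved in Section 5.

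\section{Some results for the problem with a prescribed front}

\subsection{Eigenfunctions and small divisors}

Set $\mu_k=\kappa^2j_k^2x_0^{\alpha-2}$ and $\psi_k=x^\alpha\phi_k'$. Then
$\psi_k'=A\phi_k=-\mu_k\phi_k$ on $(0,\infty)$. On $(0,x_0)$, with the condition of
\eqref{P} at $0$ and the Dirichlet condition at $x_0$, the operator $-A$ is self-adjoint
with form domain $H^1_\alpha(0,x_0)$. The $\phi_k$ form an orthogonal basis of its
eigenfunctions, and $\sup_k\|\phi_k\|_{L^2(0,x_0)}<\infty$; see \cite{Gue,CMV}.

The classical asymptotics of $J_\nu$ and $J_\nu'$ \cite{Wat} give $\mu_k\asymp k^2$,
$\inf_k(j_{k+1}-j_k)>0$ and, uniformly for $k\ge1$ and $x\ge x_0$,
\begin{equation}\label{asy}
\phi_k=r^{-\gamma}\Big(\cos(j_kr-\vartheta)+O\big(\tfrac1{kr}\big)\Big),\qquad
\psi_k=c_0\,j_k\,r^{\gamma}\Big(-\sin(j_kr-\vartheta)+O\big(\tfrac1{kr}\big)\Big).
\end{equation}
Here $r=r(x)$, $\gamma=\alpha/(4\kappa)$, $\vartheta=\nu\pi/2+\pi/4$ and
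$c_0=\kappa x_0^{\alpha-1}$. By \eqref{asy} and the equation of $\phi_k$, on each compact
subset of $[x_0,\infty)$ we have
\begin{equation}\label{bd}
|\phi_k|+k^{-1}|\phi_k'|+k^{-2}|\phi_k''|\le C,\qquad |\phi_k|+k^{-1}|\phi_k'|\ge c>0 .
\end{equation}

For $\xi\ge0$ define
\[
N_m(\xi;z)=\min\{k\ge m:\ |\phi_k(z)|<e^{-\xi}\},\qquad \min\emptyset=\infty .
\]
This function is nondecreasing in $\xi$. The maximum in \eqref{Br} exceeds $\xi$ exactly
when $n\ge N_m(\xi;z)$. So the series in \eqref{Br} equals
$\int_0^\infty\sum_{n\ge N_m(\xi;z)}n^{-3}\,d\xi$, and it converges if and only if
\begin{equation}\label{Bi}
\int_0^\infty N_m(\xi;z)^{-2}\,d\xi<\infty .
\end{equation}

\begin{lemma}\label{Lsize}
Almost every $z>x_0$ satisfies \eqref{Bi} with $m=1$. The set $\B$ is meagre. If
$\alpha=0$, then $z\in\B$ if and only if $z/x_0$ is irrational and satisfies \eqref{cf},
and in this case \eqref{Bi} holds with $m=1$.
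\end{lemma}

\subsection{Reduction to a moment problem}

A function $f$ is of class $G^s$ on an interval if $|f^{(p)}|\le C^{p+1}(p!)^s$ there for
all $p\ge0$. The next two lemmas, like Lemma \ref{Lsize}, are proved in Section 5.

\begin{lemma}\label{Lstart}
Let $y_0\in H^1_\alpha(0,L_0)$. There are $\tau>0$, a function $L^f\in W^{1,4}(0,\tau)$ with
$L^f>x_0$ and $L^f(0)=L_0$, and a solution $y^f$ of $y_t=Ay$ in
$\{x_0<x<L^f(t),\ 0<t<\tau\}$ such that
\[
y^f(x_0,t)=y_0(x_0),\qquad y^f(L^f(t),t)=0,\qquad y^f(\cdot,0)=y_0|_{(x_0,L_0)},
\]
and \eqref{S} holds. The functions $y^f_t$ and $y^f_{xx}$ are square integrable,
$\|y^f(t)\|_{H^1}$ is bounded, and $L^f$ is real analytic in $(0,\tau)$.
\end{lemma}

\begin{lemma}\label{Lside}
Let $L>0$ be of class $G^{3/2}$ on $[s,T]$ for every $s\in(0,T)$. There is
$Y\in C^\infty((0,\infty)\times(0,T])$ such that $Y_t=AY$, $Y(L(t),t)=0$ and
$L^\alpha(t)Y_x(L(t),t)=-L'(t)$. If $L^{(p)}(T)=0$ for all $p\ge1$, then $Y(\cdot,T)=0$.
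\end{lemma}

We call $L:[0,T]\to(x_0,\infty)$ \emph{admissible} if $L=L^f$ near $t=0$, $L$ is of class
$G^{3/2}$ on $[s,T]$ for every $s>0$, and $L^{(p)}(T)=0$ for all $p\ge1$. Gevrey partitions
of unity provide admissible fronts with prescribed constant values on finitely many
disjoint closed subintervals of $(0,T]$. Define the sequences $a=(a_k)$ and
$M(L)=(M_k(L))$ by
\[
a_k=\int_0^{L_0}y_0\phi_k\,dx,\qquad
M_k(L)=\int_0^Te^{\mu_kt}\phi_k(L(t))L'(t)\,dt .
\]
The sequence $a$ is bounded.

\begin{theorem}\label{Tmom}
$(i)$ For every solution, $y_k(t)=\int_0^{L(t)}y\phi_k\,dx$ satisfies
\begin{equation}\label{ode}
y_k'+\mu_ky_k=-\phi_k(L)L' .
\end{equation}
If $y(\cdot,T)=0$, then $M(L)=a$. If in addition $L$ is constant, then $y\equiv0$.

$(ii)$ If $L$ is admissible and $M(L)=a$, there are a control and a solution with front
$L$ and $y(\cdot,T)=0$.
\end{theorem}

\begin{proof}
We use the following fact twice. Suppose that $u_t=Au$ between $x=x_0$ and a smooth front,
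that $u_t$ and $u_{xx}$ are square integrable locally in time, and that $u=u_x=0$ on the front. Then
$u=0$. Indeed, the extension of $u$ by zero solves the equation for all $x>x_0$, and
Holmgren's theorem applies.

$(i)$ We have $y_k'=\int_0^Ly_t\phi_k\,dx$. Apply Green's formula on $(0,x_0)$ and on
$(x_0,L)$. There is no term at $0$, by self-adjointness. The terms at $x_0$ cancel,
because $\phi_k(x_0)=0$ and $y$ is continuous there. The term at $L$ is $-\phi_k(L)L'$, by
\eqref{S}. This proves \eqref{ode}, and hence
\begin{equation}\label{duh}
e^{\mu_kT}y_k(T)=a_k-M_k(L).
\end{equation}
If $L$ is constant, then $y=0$ for $x>x_0$ by the fact above. If also $y(\cdot,T)=0$, then
$y_k\equiv0$ for all $k$, so that $y=0$ for $x<x_0$ as well.

$(ii)$ By the same fact, the function $Y$ of Lemma \ref{Lside} coincides with $y^f$ for
small $t>0$. Put $y=Y$ for $x_0\le x\le L(t)$. Its trace $h(t)=y(x_0,t)$ is smooth on
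$[0,T]$, and $h(0)=y_0(x_0)$. On $(0,x_0)$, let $y$ solve $y_t=Ay$ with initial value $y_0$, the
given condition at $0$, and $y(x_0,t)=h(t)$. Subtracting $h(t)\zeta(x)$, where $\zeta$ is
smooth, vanishes near $0$ and equals $1$ at $x_0$, we get a problem with homogeneous boundary
conditions, an $L^2$ source and initial value in $H^1_\alpha(0,x_0)$. Hence $y$ has the
required regularity, and the jump $v$ of its flux at $x_0$ is in $L^2(0,T)$. Finally,
$y(\cdot,T)=0$ for $x>x_0$ by Lemma \ref{Lside}, and then for $x<x_0$ by \eqref{duh}.
\end{proof}

Integration by parts gives
$M_1(L)=-\mu_1^{-1}[e^{\mu_1t}\psi_1(L)]_0^T+\int_0^Te^{\mu_1t}\psi_1(L)\,dt$. So every
solution with $y(\cdot,T)=0$ satisfies
\begin{equation}\label{far}
|a_1|\le 2\mu_1^{-1}e^{\mu_1T}\max_{[0,T]}|\psi_1(L)|\le Ce^{\mu_1T}(\max L)^{\alpha/4}.
\end{equation}

A \emph{loop at $z$ on $[s_1,s_2]$} is a function $\ell\in G^{3/2}(\R)$, supported in
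$[s_1,s_2]$, with $z+\ell>x_0$. Put $F_k(h)=\int_z^{z+h}\phi_k\,dx$. Taking the integral that
defines $M_k$ over $[s_1,s_2]$, we have
\begin{equation}\label{loop}
M_k(z+\ell)=-\mu_k\int_{s_1}^{s_2} e^{\mu_kt}F_k(\ell)\,dt
=\int_{s_1}^{s_2}e^{\mu_kt}\big(\psi_k(z+\ell)-\psi_k(z)\big)\,dt .
\end{equation}
If an admissible $L$ equals $z$ on $[s_1,s_2]\subset(0,T]$, then $L+\ell$ is admissible and
\begin{equation}\label{add}
M(L+\ell)=M(L)+M(z+\ell).
\end{equation}
We measure real sequences $d=(d_k)$ by $\|d\|_s=\sup_ke^{-\mu_ks}|d_k|$.

\subsection{Small loops}

\begin{theorem}\label{Tnewton}
Let $0\le\alpha<2$ and let $Z\subset(x_0,\infty)$ be compact. There are $C_*,E_*>0$,
depending only on $\alpha$, $x_0$ and $Z$, with the following property. Let $z\in Z$,
$m\ge1$, $E\ge E_*$ and $t_0\ge0$, and assume that
\[
\Theta:=C_*\Big(E^{-1/8}+\int_{4E/15}^\infty N_m(\xi;z)^{-2}\,d\xi\Big)<\infty .
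\]
If $\|d\|_{t_0}\le e^{-E}$, there is a loop $\ell$ at $z$ on $[t_0,t_0+\Theta]$ such that
$\|\ell\|_\infty\le e^{-E/2}$ and $M_k(z+\ell)=d_k$ for all $k\ge m$.
\end{theorem}

The proof is given in Section 4. Under \eqref{Bi}, we have $\Theta\to0$ as $E\to\infty$.

\subsection{Large loops}

The first lemma is the usual approximation of a relaxed control by fast oscillations.

\begin{lemma}\label{Lrelax}
Let $Z\subset(x_0,\infty)$ be a compact interval, $z\in Z$, $\omega$ a probability measure
on $Z$, and $s_1<s_2<s_3$. The sequence
\begin{equation}\label{rel}
d_k^{\,\omega}=\frac{e^{\mu_ks_2}-e^{\mu_ks_1}}{\mu_k}\Big(\int\psi_k\,d\omega-\psi_k(z)\Big)
\end{equation}
is a limit, for $\|\cdot\|_{s_3}$, of sequences $M(z+\ell)$ with $\ell$ a loop at $z$ on
$[s_1,s_2]$.
\end{lemma}

\begin{proof}
Let $X:\R\to Z$ be measurable and $1$-periodic, with distribution $\omega$ on $(0,1)$. For
$\ell(t)=X(it)-z$, the last integral in \eqref{loop} tends to $d_k^{\,\omega}$ as the
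integer $i$ tends to infinity. Set this function equal to zero outside a slightly smaller
interval, and convolve it with a narrow nonnegative $G^{3/2}$ kernel of mass one. This
approximates it in $L^1(s_1,s_2)$ by loops with $z+\ell\in Z$. We thus obtain loops for
which $M_k(z+\ell)\to d_k^{\,\omega}$ for each $k$. By \eqref{bd} and \eqref{loop},
$\|M(z+\ell)\|_{s_2}$ stays bounded, so the convergence holds for $\|\cdot\|_{s_3}$.
\end{proof}

The next result is the only one that uses $\alpha>0$.

\begin{proposition}\label{Plarge}
Let $0<\alpha<2$, $z>x_0$, $s_1<s_2<s_3$ and $\|d\|_{s_2}<\infty$. For every
$\varepsilon>0$ there is a loop $\ell$ at $z$ on $[s_1,s_2]$ with
$\|d-M(z+\ell)\|_{s_3}<\varepsilon$.
\end{proposition}

\begin{proof}
{\bf Step 1.} Let $n\ge1$ and $R\ge C_1n$, where $C_1$ is a large constant. We claim that
the convex hull of
\[
\Gamma=\big\{(\psi_k(x)/j_k)_{k\le n}:\ R\le r(x)\le2R\big\}\subset\R^n
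\]
contains every $b$ with $\sum_k|b_k|\le c_0R^\gamma/8$.

Write $\psi_k/j_k=c_0r^\gamma g_k(r)$. Let $u\in\R^n$ satisfy $\max_k|u_k|=|u_l|=1$, and put
$w(r)=1-u_l\sin(j_lr-\vartheta)$, so that $0\le w\le2$. By \eqref{asy} and the separation
of the $j_k$,
\[
\frac1R\int_R^{2R}w\sum_{k\le n}u_kg_k\,dr\ge\frac12-\frac{Cn}{R}\ge\frac14 .
\]
Hence $\sum_k u_kg_k\ge1/8$ somewhere in $[R,2R]$, and
$\max_{p\in\Gamma}u\cdot p\ge c_0R^\gamma/8\ge u\cdot b$. The convex hull of $\Gamma$ is
compact, so the claim follows from the separation theorem.

{\bf Step 2.} The equality $d_k^{\,\omega}=d_k$ means that $\int\psi_k/j_k\,d\omega=b_k$, where
\[
b_k=\frac1{j_k}\Big(\psi_k(z)+\frac{\mu_kd_k}{e^{\mu_ks_2}-e^{\mu_ks_1}}\Big),
\qquad \sum_{k\le n}|b_k|\le Cn^2 .
\]
Since $\gamma>0$, we may take $R=n^{2+3/\gamma}$. For large $n$, Step 1 gives a probability
measure $\omega$ on $Z=\{x\ge z: r(x)\le 2R\}$ such that $d_k^{\,\omega}=d_k$ for $k\le n$.
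By \eqref{asy}, $\|d^{\,\omega}\|_{s_2}\le CR^\gamma$ with $C$ independent of $n$. Therefore
\[
\|d-d^{\,\omega}\|_{s_3}\le Cn^{2\gamma+3}e^{-\mu_n(s_3-s_2)}<\varepsilon/2
\]
for large $n$. We fix such an $n$ and apply Lemma \ref{Lrelax}.
\end{proof}

\section{Proofs of Theorems \ref{T1}--\ref{T3}}

\subsection{Proof of Theorem \ref{T3} $(ii)$ and of Theorem \ref{T1}}

Let $z=L_T$ satisfy \eqref{Bi} with index $m$. The first $m-1$ functions $\phi_k$ may vanish at
$z$, so we shall correct these modes at another position. By Lemma \ref{Lsize}, choose
$z'>x_0$ satisfying \eqref{Bi} with index $1$. Put $s_i=iT/6$. Take an admissible $L^0$
equal to $z'$ on $[s_1,s_2]$ and to $z$ on $[s_3,T]$. By \eqref{bd}, the sequence
$d=a-M(L^0)$ has $\|d\|_{s_3}<\infty$. Fix $E'$ so large that Theorem \ref{Tnewton} applies at
$z'$, with index $1$ and parameter $E'$, and gives $\Theta\le T/6$.

Let $E$ be large. Proposition \ref{Plarge} provides a loop $\ell^1$ at $z$ on $[s_3,s_4]$
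with $\|d-M(z+\ell^1)\|_{s_5}\le e^{-E}$. Theorem \ref{Tnewton} then provides a loop
$\ell^2$ at $z$ on $[s_5,T]$, with $\|\ell^2\|_\infty\le e^{-E/2}$, such that
\[
d'=d-M(z+\ell^1)-M(z+\ell^2)
\]
has $d_k'=0$ for $k\ge m$. For $k<m$, \eqref{loop} gives $|d'_k|\le Ce^{-E/2}$ with $C$
independent of $E$. Choose $E$ so that $\|d'\|_{s_1}\le e^{-E'}$. A second use of Theorem
\ref{Tnewton} gives a loop $\ell^3$ at $z'$ on $[s_1,s_2]$ with $M(z'+\ell^3)=d'$.

By \eqref{add}, the front $L=L^0+\ell^1+\ell^2+\ell^3$ is admissible, $M(L)=a$ and
$L(T)=L_T$. Theorem \ref{Tmom} $(ii)$ now yields Theorem \ref{T3} $(ii)$. Since $\B$ is not
empty, Theorem \ref{T1} follows. \qed

\subsection{Proof of Theorem \ref{T3} $(i)$}

Let a solution satisfy \eqref{rest}, and put $z=L_T$ and $\ell=L-z$. If $\ell\equiv0$, then
$y\equiv0$ by Theorem \ref{Tmom}. We assume that $\ell\not\equiv0$ and prove that $z\in\B$.
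Constants may depend on the solution. Since $L\in W^{1,4}$, we have
$|\ell(t)-\ell(s)|\le C|t-s|^{3/4}$. As $\ell(T)=0$, it follows that
\begin{equation}\label{hold}
|\ell|\ge\tfrac12|\ell(t)|\quad\text{on }\ \big[t,\,t+c|\ell(t)|^{4/3}\big]\subset[0,T].
\end{equation}
By \eqref{ode}, the derivative of $e^{\mu_kt}(y_k+F_k(\ell))$ is $\mu_ke^{\mu_kt}F_k(\ell)$.
The function $y_k+F_k(\ell)$ vanishes at $T$ and is bounded uniformly in $k$. Hence
\begin{equation}\label{id}
\Big|\mu_k\int_s^Te^{\mu_kt}F_k(\ell)\,dt\Big|\le C_2e^{\mu_ks},\qquad 0\le s\le T,\quad k\ge1.
\end{equation}

{\bf Step 1. One small divisor.} By \eqref{bd} there are $h_0,c_1>0$ with the following
property. If $\varepsilon_k:=|\phi_k(z)|\le h_0$, then, after changing the sign of $\phi_k$
if necessary,
\[
F_k(h)\ge c_1kh^2-\varepsilon_k|h|\qquad\text{for }|h|\le h_0/k .
\]
Consider such a $k$ with $k\ge m$, where $m$ is so large that $h_0/m\le\max|\ell|$ and $c_1m\ge4$.
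Let $s_k$ be the last time at which $|\ell|=h_0/k$, and put
$I_k=\int_{s_k}^Te^{\mu_kt}\ell^2\,dt$. Since $|\ell|\le h_0/k$ after $s_k$, \eqref{id} gives
\[
c_1k\mu_kI_k\le C_2e^{\mu_ks_k}+\varepsilon_k\mu_k\int_{s_k}^Te^{\mu_kt}|\ell|\,dt .
\]
On the other hand, \eqref{hold} gives
$c_1k\mu_kI_k\ge ck^{-1}(e^{ck^{2/3}}-1)e^{\mu_ks_k}$. We increase $m$ so that the right side
is at least $2C_2e^{\mu_ks_k}$; from now on $m$ is fixed. It follows that
$2I_k\le\varepsilon_k\int_{s_k}^Te^{\mu_kt}|\ell|\,dt$. The set where
$|\ell|\ge\varepsilon_k$ contributes at most $I_k$ to the right side. Thus
\begin{equation}\label{key}
I_k\le\varepsilon_k\int_{\{t\in(s_k,T):\ |\ell(t)|<\varepsilon_k\}}e^{\mu_kt}|\ell|\,dt .
\end{equation}

{\bf Step 2. The delay that it causes.} For large $\xi$, let $t(\xi)$ be the last time at which
$|\ell|=e^{-\xi}$. This is an increasing function of $\xi$. Suppose that $\xi\ge\xi_1$, with
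$\xi_1\ge1$ large, and that $k:=N_m(4\xi;z)\le e^{\xi/2}$. Then
$\varepsilon_k<e^{-4\xi}\le h_0$. Also $e^{-\xi}\le h_0/k$, so that $t(\xi)\ge s_k$. By
\eqref{hold},
\[
I_k\ge c\,e^{-10\xi/3}e^{\mu_kt(\xi)}>Te^{-4\xi}e^{\mu_kt(\xi)} .
\]
By \eqref{key}, there is therefore a time $s$ with $0<|\ell(s)|<e^{-4\xi}$ and
$e^{\mu_ks}|\ell(s)|\ge e^{\mu_kt(\xi)}$. Put $\xi'=-\log|\ell(s)|>4\xi$. Then
$t(\xi')\ge s\ge t(\xi)+\xi'/\mu_k$. Since $N_m$ is nondecreasing,
\[
\int_\xi^{\xi'}N_m(4\eta;z)^{-2}\,d\eta\le\frac{\xi'}{k^2}\le C\big(t(\xi')-t(\xi)\big).
\]

{\bf Step 3. Summation.} If instead $N_m(4\xi;z)>e^{\xi/2}$, put $\xi'=\xi+1$. The integral
above is then at most $e^{-\xi}$. Starting from $\xi_1$, define $\xi_{i+1}=\xi_i'$. In both
cases $\xi_{i+1}\ge\xi_i+1$, and so
\[
\int_{\xi_1}^\infty N_m(4\eta;z)^{-2}\,d\eta\le CT+\sum_ie^{-\xi_i}<\infty .
\]
This is \eqref{Bi}. Hence $z\in\B$. \qed

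\subsection{Proof of Theorem \ref{T3} $(iii)$ and of Theorem \ref{T2}}

Let $\alpha=0$. The problem is invariant under $(x,t)\mapsto(\lambda x,\lambda^2t)$, so we
may assume that $x_0=\pi$. Then
\[
\phi_k=\sin kx,\qquad \psi_k=k\cos kx,\qquad \mu_k=k^2,\qquad |a_k|\le\|y_0\|_{L^1}.
\]
Inequality \eqref{far} becomes $|a_1|\le2e^T$. This proves Theorem \ref{T2} $(i)$.

For $z>\pi$ and small $s>0$, let $L^s$ be an admissible front equal to $z$ on $[s,T]$.
Integration by parts gives
\begin{equation}\label{jump}
M_k(L^s)=\int_{L_0}^z\sin kx\,dx+k\int_0^se^{k^2t}(\cos kL^s-\cos kz)\,dt .
\end{equation}
The last term is at most $2ks\,e^{k^2s}$ in absolute value. As $s\to0$, it tends to zero for
each norm $\|\cdot\|_{t_0}$ with $t_0>0$.

Let $z=L_T\in\B$. For small $s$ and all $t_0\ge1$, we get
$\|a-M(L^s)\|_{t_0}\le e^{1-t_0}(\|y_0\|_{L^1}+3)$. Take
$t_0=1+E_*+\log(\|y_0\|_{L^1}+3)$ and apply Theorem \ref{Tnewton} with $Z=\{z\}$, $m=1$ and $E=E_*$.
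By \eqref{add} and Theorem \ref{Tmom}, we reach \eqref{rest} whenever $T\ge t_0+\Theta$. This
proves Theorem \ref{T3} $(iii)$.

It remains to prove Theorem \ref{T2} $(ii)$. In an interval of length $\pi$, the set
$\{z:|\sin kz|<\delta\}$ has measure at most $\pi\delta$. Moreover $\frac\pi6\sum_k k^{-2}<1$.
So for each $\eta\in(0,1/2)$ we can choose $z\in[L_0+\eta,L_0+2\eta]$ with
$|\sin kz|\ge\eta/(6k^2)$ for all $k$. For this $z$,
\begin{equation}\label{dio}
N_1(\xi;z)^{-2}\le6\eta^{-1}e^{-\xi}.
\end{equation}
In the first two cases below we fix $T>0$ and use Theorem \ref{Tnewton} with $Z=[L_0,L_0+1]$, $m=1$ and
$t_0=T/2$. It suffices to find, for all small $y_0$, an admissible $L$ equal to $z$ on
$[T/2,T]$ such that $\|a-M(L)\|_{T/2}\le e^{-E}$, where $E\ge E_*$ and $\Theta\le T/2$.

\medskip
{\bf Case 1: $L_0/\pi$ is irrational.} Let $q$ be a large denominator of its continued
fraction. Then $|\sin kL_0|\ge1/q$ for $1\le k<q$. Take $\eta=q^{-4}$, so that
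$|\sin kz|\ge1/(2q)$ for these $k$. If $\|y_0\|_{L^1}\le\eta$ and $s$ is small, then
\eqref{jump} gives
\[
\|a-M(L^s)\|_{T/2}\le4\eta=:e^{-E}.
\]
For large $q$ we have $e^{-4E/15}=4^{4/15}q^{-16/15}<1/(2q)$. Hence $N_1(\xi;z)\ge q$ for
$\xi\ge4E/15$. Using this bound up to $\xi=6\log q$, and \eqref{dio} beyond, we find
\[
\int_{4E/15}^\infty N_1(\xi;z)^{-2}\,d\xi\le\frac{6\log q+6}{q^2}.
\]
Thus $E\to\infty$ and $\Theta\to0$ as $q\to\infty$, as required.

\medskip
{\bf Case 2: $L_0=p\pi$ with $p$ an integer.} Let $\eta$ be small and put $h=z-L_0$. Let
$\omega$ be the uniform measure on $[L_0,L_0+2\pi]$, for which $\int\psi_k\,d\omega=0$. We add to
$L^s$ a loop on $[s,s+h^2/2]$ given by Lemma \ref{Lrelax}. Taking $s$ small and using
\eqref{jump} and \eqref{rel}, we obtain admissible fronts $L$ for which $M(L)$ is
arbitrarily close, for $\|\cdot\|_{T/2}$, to the sequence
\[
\frac{(-1)^{kp}}k\Big(1-\cos kh-\big(e^{k^2h^2/2}-1\big)\cos kh\Big)
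=\frac{(-1)^{kp}}k\,e^{k^2h^2/2}\big(e^{-k^2h^2/2}-\cos kh\big).
\]
Now $|e^{-u^2/2}-\cos u|\le u^4$ for real $u$. So if $h^2\le T/2$ and
$\|y_0\|_{L^1}\le\eta^4$, we can achieve
\[
\|a-M(L)\|_{T/2}\le C_T\eta^4=:e^{-E}.
\]
By \eqref{dio},
$\int_{4E/15}^\infty N_1^{-2}\,d\xi\le6C_T^{4/15}\eta^{1/15}$. Thus $E\to\infty$ and
$\Theta\to0$ as $\eta\to0$.

\medskip
{\bf Case 3: $L_0=p\pi/q$ with $p,q$ coprime and $q\ge2$.} Let $K=\{1,2,2q,2q+1\}$. There are
arbitrarily small $y_0\ne0$ with $a_k=0$ for $k\in K$. We show that none of them can be
brought to rest if $T\le 1$ is small enough. Constants now depend only on $L_0$.

Suppose that $y(\cdot,T)=0$, and put $G_k(t)=\cos kL(t)-\cos kL_0$. The equations $M_k(L)=0$ read
\begin{equation}\label{G}
k^{-2}G_k(T)=\int_0^Te^{-k^2(T-t)}G_k\,dt,\qquad k\in K .
\end{equation}
Write $g=G_1$ and $\delta=|g(T)|$. Taking $k=1$ gives $\delta\le2T$. Since $\cos kx$ is a
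polynomial in $\cos x$ and $\sin L_0\neq0$,
\[
G_k=\frac{k\sin kL_0}{\sin L_0}\,g+O(g^2).
\]
In particular, $G_{2q}=O(g^2)$ and $G_{2q+1}=(2q+1)g+O(g^2)$. Moreover, \eqref{G} implies
\begin{equation}\label{G2}
\Big|\int_0^TG_k\,dt-k^{-2}G_k(T)\Big|\le CT\int_0^T|g|\,dt,\qquad k\in K .
\end{equation}
As $G_{2q}=-2\sin^2qL$, equation \eqref{G} with $k=2q$ yields
$\int_0^T\sin^2qL\,dt\le C\delta^2$. Hence
\begin{equation}\label{G3}
\int_0^T|\sin qL|\,dt\le C\sqrt T\,\delta .
\end{equation}
Next, $2g^2=G_2-4g\cos L_0$, so \eqref{G2} gives
$\int_0^Tg^2\,dt\le C\delta+CT\int_0^T|g|\,dt$. Every zero of $\cos x-\cos L_0$ is a simple
zero of $\sin qx$, and therefore $|g|\le C(|\sin qL|+g^2)$. For small $T$ these bounds give
\begin{equation}\label{G4}
\int_0^T|g|\,dt\le C\delta .
\end{equation}
Finally, $|G_1-G_{2q+1}|=|\cos L-\cos(2q+1)L|\le2|\sin qL|$. By \eqref{G2}--\eqref{G4},
\[
\Big(1-\frac1{2q+1}\Big)\delta-C\delta^2
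\le\Big|G_1(T)-\frac{G_{2q+1}(T)}{(2q+1)^2}\Big|\le C\sqrt T\,\delta .
\]
Since $\delta\le2T$, this forces $\delta=0$ when $T$ is small. Then $g\equiv0$ by \eqref{G4},
so $L\equiv L_0$ by continuity. Theorem \ref{Tmom} $(i)$ gives $y_0=0$, a contradiction. This
completes the proof of Theorem \ref{T2}. \qed

\section{Proof of Theorem \ref{Tnewton} (small loops)}

Put $E_i=(5/4)^iE$. We construct times $t_0<t_1<\cdots$ and loops $\ell_i$ at $z$ on
$[t_i,t_{i+1}]$ such that
\begin{equation}\label{ind}
g^i_k:=e^{-\mu_kt_i}\Big(d_k-\sum_{l<i}M_k(z+\ell_l)\Big)
\quad\text{satisfies}\quad |g^i_k|\le e^{-E_i},\qquad k\ge m .
\end{equation}
For $i=0$ this is the hypothesis. Below, $C$ and the terms $o(E_i)$ depend only on $\alpha$,
$x_0$ and $Z$.

\subsection{Construction of one loop}

Assume \eqref{ind} for some $i$, and set
\[
n=\min\big\{N_m(E_i/3;z),\ \lceil E_i^{3/4}\rceil\big\},\qquad \tau=E_i^{-1/8},\qquad
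\sigma=E_i/\mu_n,\qquad t_{i+1}=t_i+\tau+\sigma .
\]
Fix once and for all a nonnegative $\rho\in G^{5/4}(\R)$ of mass one, supported in $[0,1]$. Let
$\rho_\tau(t)=\tau^{-1}\rho(t/\tau)$ and $\hat\rho_k=\int e^{\mu_kt}\rho_\tau\,dt\ge1$. Let $P$
be the Lagrange interpolation polynomial with
\[
P(-\mu_k)=-\frac{g^i_k}{\mu_k\,\phi_k(z)\,\hat\rho_k},\qquad m\le k<n,
\]
with $P=0$ if $n\le m$. Define $\ell_i(t_i+t)=P(d/dt)\rho_\tau(t)$. Integration by parts gives
\begin{equation}\label{lin}
\mu_k\phi_k(z)\int_0^\tau e^{\mu_kt}\ell_i(t_i+t)\,dt=-g^i_k,\qquad m\le k<n .
\end{equation}

For these $k$ we have $|\phi_k(z)|\ge e^{-E_i/3}$, so $|P(-\mu_k)|\le Ce^{-2E_i/3}$. The nodes
are uniformly separated and of size $O(n^2)$. By Lagrange's formula, the absolute values of
the coefficients of $P$ have sum at most
\[
(Cn^2)^ne^{-2E_i/3}\le e^{-2E_i/3+o(E_i)},
\]
because $n\le\lceil E_i^{3/4}\rceil$. We also have $\deg P<n$,
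$\|\rho_\tau^{(p)}\|_\infty\le(C/\tau)^{p+1}(p!)^{5/4}$ and $(p+n)!\le2^{p+n}p!\,n!$. Hence
\[
\|\ell_i^{(p)}\|_\infty\le e^{-2E_i/3+o(E_i)}(C/\tau)^p(p!)^{5/4},\qquad p\ge0 .
\]
Apply $b^p\le(p!)^{1/4}e^{b^4/4}$ with $b=C/\tau$, for which $b^4=O(E_i^{1/2})$. This yields
\begin{equation}\label{gev}
\|\ell_i^{(p)}\|_\infty\le e^{-2E_i/3+o(E_i)}(p!)^{3/2},\qquad p\ge0 .
\end{equation}
For $E_*$ large, the factor in front of $(p!)^{3/2}$ is at most $e^{-E_i/2}$, and $z+\ell_i$
stays in a fixed compact subset of $(x_0,\infty)$.

\subsection{Estimate of the new error}

By \eqref{loop},
\[
g^{i+1}_k=e^{-\mu_k(\tau+\sigma)}\Big(g^i_k+\mu_k\int_0^\tau e^{\mu_kt}F_k(\ell_i(t_i+t))\,dt\Big).
\]
By \eqref{bd}, $|F_k(h)|\le C|h|$ and $|F_k(h)-\phi_k(z)h|\le Ckh^2$. For $m\le k<n$, the
linear part cancels by \eqref{lin}, and so
\[
|g_k^{i+1}|\le Cn\|\ell_i\|_\infty^2\le e^{-4E_i/3+o(E_i)} .
\]
For $k\ge\max\{m,n\}$ we use dissipation:
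\[
|g_k^{i+1}|\le e^{-\mu_n\sigma}\big(e^{-E_i}+C\|\ell_i\|_\infty\big)\le e^{-5E_i/3+o(E_i)} .
\]
Both bounds are at most $e^{-5E_i/4}$ if $E_*$ is large. This proves \eqref{ind} for $i+1$.

\subsection{Conclusion}

The definitions of $n$ and $\sigma$, together with the monotonicity of $N_m$, give
\[
t_{i+1}-t_i\le E_i^{-1/8}+CE_i^{-1/2}+\frac{CE_i}{N_m(E_i/3;z)^2}
\le CE_i^{-1/8}+C\int_{4E_i/15}^{E_i/3}N_m(\xi;z)^{-2}\,d\xi .
\]
Since $4E_{i+1}/15=E_i/3$, the intervals of integration do not overlap. Thus
$\sup_i t_i\le t_0+\Theta$ for a suitable $C_*$. By \eqref{gev}, the sum $\ell=\sum_i\ell_i$ is
of class $G^{3/2}$ on $\R$. It is a loop on $[t_0,t_0+\Theta]$, and
$\|\ell\|_\infty\le e^{-E/2}$ because the supports of the $\ell_i$ do not overlap. For
$k\ge m$, \eqref{ind} gives
\[
\Big|d_k-\sum_{l<i}M_k(z+\ell_l)\Big|\le e^{\mu_k(t_0+\Theta)}e^{-E_i}\longrightarrow0 .
\]
Hence $M_k(z+\ell)=d_k$. \qed

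\section{Appendix}

\subsection{Proof of Lemma \ref{Lsize} (the set $\B$)}

Let $Z\subset(x_0,\infty)$ be a compact interval and let $\delta$ be small. By \eqref{bd},
$|\phi_k'|\ge ck$ on $\{z\in Z:|\phi_k(z)|<\delta\}$. So each component of this set has length
at most $C\delta/k$, and all but two of them contain a zero of $\phi_k$. There are $O(k)$ zeros
in $Z$, so the set has measure at most $C\delta$. Take $\delta=k^{-2}$, apply the
Borel--Cantelli lemma, and discard the countably many zeros of the $\phi_k$. For almost every
$z$ we get $|\phi_k(z)|\ge c(z)k^{-2}$ for all $k$. Then $N_1(\xi;z)^{-2}\le e^{-\xi}/c(z)$,
and \eqref{Bi} holds.

The zeros of $\phi_k$ are $O(1/k)$-dense in $Z$. Hence each open set
$U_n=\bigcup_{k\ge n}\{z>x_0:|\phi_k(z)|<e^{-k^2}\}$ is dense. If $z\in\bigcap_nU_n$, then for
every $m$ infinitely many tails of the series \eqref{Br} are at least
$k^2\sum_{n\ge k}n^{-3}\ge1/2$. So $z\notin\B$, and $\B$ is meagre.

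Let $\alpha=0$ and $\theta=z/x_0$, so that $\phi_k(z)=\sin k\pi\theta$. If $\theta$ is
rational, infinitely many of these numbers vanish, and $z\notin\B$. If $\theta$ is irrational,
none vanishes, so \eqref{Br} does not depend on $m$. By the best approximation property of
continued fractions, $\min_{k\le n}|\sin k\pi\theta|\asymp1/q_{i+1}$ for $q_i\le n<q_{i+1}$.
Thus \eqref{Br} is equivalent to
\[
\sum_i\log q_{i+1}\sum_{q_i\le n<q_{i+1}}n^{-3}<\infty .
\]
When $q_{i+1}\ge2q_i$, the inner sum is comparable to $q_i^{-2}$. The other indices contribute
a finite amount both to this series and to \eqref{cf}. \qed

\subsection{Proof of Lemma \ref{Lstart} (an analytic initial arc)}

We use Angenent's device \cite{Ang} of treating a dilation of time as a parameter. Put
$D=L-x_0$, $x=x_0+\varsigma D$, $w(\varsigma,t)=y(x,t)$ and
\[
\mathcal A(L)w=D^{-2}\big((x_0+\varsigma D)^\alpha w_\varsigma\big)_\varsigma,\qquad
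\Phi(L)=\int_{L_0}^L(x-x_0)x^{-\alpha}\,dx .
\]
The map $\Phi$ is biholomorphic near $L_0$. Our problem is the case $\lambda=1$ of
\begin{equation}\label{lam}
w_t=\lambda\mathcal A(L)w+\varsigma D^{-1}L'w_\varsigma,\qquad
L(t)=\Phi^{-1}\Big(-\lambda\int_0^tw_\varsigma(1,s)\,ds\Big),
\end{equation}
with $w(0,t)=y_0(x_0)$, $w(1,t)=0$ and a compatible initial value $w_0\in H^1(0,1)$.

Let $\mathcal E$ be the complex space $H^1(0,\tau;L^2)\cap L^2(0,\tau;H^2)$, $\tau\le1$, with
norm $\|w_t\|_{L^2L^2}+\|w\|_{L^2H^2}+\|w\|_{L^\infty H^1}$. The solution of
$\tilde w_t-\mathcal A(L_0)\tilde w=f$ with the above data satisfies
$\|\tilde w\|_{\mathcal E}\le C_0(\|w_0\|_{H^1}+\|f\|_{L^2L^2})$, with $C_0$ independent of
$\tau$. Let $R=2C_0\|w_0\|_{H^1}+2$. For $\|w\|_{\mathcal E}\le R$, define $L$ by
\eqref{lam}, and let $S_\lambda(w)$ be the function $\tilde w$ associated with
\[
f=\big(\lambda\mathcal A(L)-\mathcal A(L_0)\big)w+\varsigma D^{-1}L'w_\varsigma .
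\]
From $|w_\varsigma(1)|^2\le C\|w\|_{H^1}\|w\|_{H^2}$ we get
$\|w_\varsigma(1,\cdot)\|_{L^4}\le C\|w\|_{\mathcal E}$. So, for small $\tau$, $L$ is well
defined, belongs to $W^{1,4}$, and satisfies
$\|L-L_0\|_\infty+\|L'\|_{L^2}\le C\tau^{1/4}$. In these norms it depends on $w$ with Lipschitz
constant $C\tau^{1/4}$. Consequently both $\|f\|_{L^2L^2}$ and the Lipschitz constant of
$w\mapsto f$ are at most $C(|\lambda-1|+\tau^{1/4})$.

For small $\tau,\eta$ and complex $|\lambda-1|<\eta$, the map $S_\lambda$ is therefore a
uniform contraction of the ball of radius $R$ into the ball of radius $R/2$. It is holomorphic
in $(\lambda,w)$. Its fixed point $w_\lambda$ and the corresponding front $L_\lambda$ are thus
holomorphic in $\lambda$, and they are real for real $\lambda$. For real $\lambda\in(1-\eta,1)$,
the function $w_1(\varsigma,\lambda t)$ lies in the ball of radius $R$ and solves \eqref{lam}. By
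uniqueness, $L_1(\lambda t)=L_\lambda(t)$. Hence $L^f=L_1$ is analytic on $((1-\eta)t,t)$ for every
$t\le\tau$, and so on $(0,\tau)$. \qed

\subsection{Proof of Lemma \ref{Lside} (the temperature behind a given front)}

For $x,z$ in the right half-plane, define $K_0=1$ and
\[
K_j(x,z)=\int_z^xu^{-\alpha}\int_z^uK_{j-1}(u',z)\,du'\,du,\qquad j\ge1 .
\]
These functions are holomorphic, and $AK_j=K_{j-1}$ in the variable $x$. By induction,
$|K_j|\le C^j|x-z|^{2j}/(2j)!$ when $x$ and $z$ lie in a compact convex set. Put
\[
Y(x,t)=\sum_{j\ge1}\partial_t^j\big[K_j(x,L(t))\big].
\]
For $\alpha=0$ this is Stefan's classical series. By Cauchy's estimates and Fa\`a di Bruno's
formula, on compact subsets of $(0,\infty)\times(0,T]$ we have
\[
\big|\partial_x^i\partial_t^p[K_j(x,L(t))]\big|\le C_i\,C^{j+p}\,\frac{(p!)^{3/2}}{(2j)!}.
\]
So the series converges with all its derivatives. Since $\partial_tK_0=0$, termwise
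differentiation gives $AY=Y_t$.

The function $K_j$ vanishes to order $2j$ on $x=z$. Hence no term contributes to $Y(L(t),t)$,
and only the term $j=1$ contributes to $Y_x(L(t),t)$. As $x^\alpha\partial_xK_1=x-z$, we obtain
$L^\alpha Y_x(L,t)=-L'$. Finally, every term of the series is a sum of products that contain a
derivative of $L$. So $Y(\cdot,T)=0$ if all these derivatives vanish at $T$. \qed

\end{document}
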